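\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\bT}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\rd}{\mathrm d}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{Hel}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sV}{\widehat V}
\newcommand{\dY}{\widetilde Y}
\newcommand{\dvarrho}{\widetilde\varrho}
\newcommand{\eS}{\varepsilon_{\rm Sob}}
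\newcommand{\eX}{\varepsilon_{\rm exc}}
\newcommand{\esc}{\varepsilon_{\rm score}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp Dimension Dependence for High-Order ODE Solvers]
{Sharp Dimension Dependence for High-Order ODE Solvers in Diffusion Models with
Gaussian Mixture Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion models are often sampled by integrating the probability flow ODE with a
high-order solver. Huang, Huang and Lin bounded the discretization error of a $p$-th
order Runge--Kutta scheme with step size $H$ in dimension $d$ by $d(dH)^p$, and
conjectured that for Gaussian mixtures it is $O(H^p)$, uniformly in $d$. We study
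mixtures of $K$ Gaussians with arbitrary weights, with anisotropic, distinct and
possibly singular covariances, and with no separation between components. Up to
logarithmic factors, we prove that the discretization error in total variation is
\begin{align*}
O\bigl((d^{1/4}H)^p\bigr)\ \text{ for Runge--Kutta schemes with $p\ge2$},\qquad
O\bigl(d^{1/2}H^p\bigr)\ \text{ for multistep schemes}.
\end{align*}
The classical fourth-order scheme attains the first bound with exact scores, already in
a one-dimensional marginal, so the conjecture is false. With learned scores, every
explicit Runge--Kutta scheme of order at least two with nonnegative weights needs
nearly $d^{1/4}$ steps. Multistep schemes have no such barrier. By letting their order
grow, we obtain a deterministic sampler that reaches accuracy $\delta$ on every such
mixture with $\log(2K)\cdot\mathrm{polylog}(d/\delta)$ score evaluations.
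\end{abstract}

\maketitle

{
\hypersetup{linkcolor=black}
\setcounter{tocdepth}{1}
\tableofcontents
}

\section{Introduction}

A score-based generative model turns Gaussian noise into data by running a noising
process backward in time \cite{ho,song}. The backward dynamics is driven by the score,
the gradient of the log-density of the noised data. Each score evaluation is a pass
through a neural network, so the number of evaluations measures the cost of a sample.
Many fast samplers are deterministic. They integrate the probability flow ordinary
differential equation (ODE) either with Runge--Kutta schemes \cite{karras,dpm} or with
multistep schemes, which reuse earlier evaluations \cite{pndm,deis,dpmpp}.

In practice these solvers need far fewer steps than the dimension $d$ of the data, which
the general theory does not explain. To reach total variation error $\delta$, the bound
of Huang, Huang and Lin \cite{HHL} for Runge--Kutta schemes of order $p$ asks for
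$d^{1+1/p}\delta^{-1/p}$ steps; see also \cite{HHL0,LWCC,LZWC,WH}. In experiments on
Gaussian mixtures with general covariances, the authors of \cite{HHL} saw no dependence
on $d$ at all. They conjectured that for such targets the error is $O(\esc+H^p)$, where
$\esc$ is the score error and $H$ the step size \cite[Section 6.2]{HHL}, and they left
the sharp dependence on $d$ as an open problem.

Some structure is needed for a statement of this kind. For general targets and learned
scores, every sampler needs nearly $\sqrt d$ evaluations \cite{XP}, and this rate was
recently attained by stochastic samplers \cite{CCCLWZ,WZ}. Dimension-free bounds are
known for mixtures whose components share one isotropic covariance \cite{LCW}, for
isotropic Gaussian smoothings of a distribution of bounded radius \cite{GCS}, and for
targets of low intrinsic dimension \cite{LY,CCDR,CCCLWZ}. A single anisotropic Gaussian
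can be sampled with polylogarithmically many exact evaluations \cite{Liu}. A relaxed
Lipschitz condition, which covers mixtures of spherical components, gives order
$d^{1/3}$ \cite{JL}. For mixtures with general covariances, we know of no earlier bound
that is subpolynomial in $d$, for any sampler.

This paper proves a polylogarithmic bound for such mixtures with a deterministic
multistep solver. It also shows that Runge--Kutta schemes behave differently. Their
complexity is governed by $d^{1/4}$, and the conjecture of \cite{HHL} fails. Table
\ref{tab:comparison} summarizes the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
\textbf{result} & \textbf{target} & \textbf{sampler} & \textbf{evaluations}\\
\midrule
\cite{HHL} & compact support & Runge--Kutta, order $p$ & $d^{1+1/p}\delta^{-1/p}$\\
\cite{LZWC} & compact support & ODE solver, order $p$ & $d^{1+2/p}\delta^{-1/p}$\\
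\cite{CCCLWZ} & finite second moment & stochastic & $d^{1/2}$\\
\cite{LCW} & mixture, one isotropic covariance & stochastic & $\delta^{-1}$\\
\midrule
Theorem \ref{t:RK} & mixture, general covariances & Runge--Kutta, order $p\geq2$
 & $d^{1/4}\delta^{-1/p}$\\
Theorem \ref{t:multi} & mixture, general covariances & Adams--Bashforth, order $p$
 & $d^{1/(2p)}\delta^{-1/p}$\\
Corollary \ref{c:polylog} & mixture, general covariances & multistep, growing order
 & polylogarithmic\\
\bottomrule
\end{tabular}
\vspace{0.2cm}
\caption{Number of score evaluations sufficient for total variation error $\delta$. Score
errors, the scale of the data, and logarithmic factors (including powers of $\log K$)
are omitted.}
\label{tab:comparison}
\end{table}

\subsection{Our Contributions}
We consider mixtures of $K$ Gaussians whose means and covariances are bounded above.
Nothing is assumed about the weights, the separation, or the smallest eigenvalues.
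Continuous mixtures are included, with $K$ replaced by a covering number.
\begin{itemize}
\item Theorem \ref{t:multi} bounds the discretization error of explicit Adams-type
multistep schemes of order $p$ by $\sqrt d\,H^p$, up to logarithmic factors. This rate
is attained by every Adams--Bashforth scheme. The dependence on $p$ is explicit, and
Corollary \ref{c:polylog} deduces that $\log(2K)\cdot\mathrm{polylog}(d/\delta)$
evaluations suffice.
\item Theorem \ref{t:RK} bounds the error of every explicit Runge--Kutta scheme of order
$p\ge2$ by $(d^{1/4}H)^p$, up to logarithmic factors. In both theorems the score error,
measured in a first-order Sobolev norm, enters linearly and with no factor of $d$.
\item Theorem \ref{t:lower} shows that $d^{1/4}$ is the true threshold. For the
classical fourth-order scheme with exact scores, a two-component mixture has error at
least $c\min\{1,dH^4\}$ in its first marginal. This is the total variation error
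measured in the experiments of \cite{HHL}. If the score may be wrong on a set of
superpolynomially small probability, the same threshold holds for every scheme of order
$p\ge 2$ with nonnegative weights.
\end{itemize}

\subsection{Notations}
\begin{itemize}
\item Norms: $\|\cdot\|$ is the Euclidean norm on $\bR^d$ or $\bC^d$, and
$\|\cdot\|_{\op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The product
$x\cdot y=\sum_ix_iy_i$ is bilinear, also on $\bC^d$.
\item Distances: $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_{L^1}$ and
$\Hel(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_{L^2}$. We use $\TV\le\Hel\le\sqrt{\KL}$.
\item Fields: $\nabla u$ is the Jacobian of $u$. For a positive density $\varrho$, we
write $\dv_\varrho u=\tr\nabla u+u\cdot\nabla\log\varrho$.
\item Constants: $C$ and $c$ are positive universal constants that may change from line
to line. In statements about Runge--Kutta schemes they may depend on the tableau.
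\end{itemize}

\section{Probability Flow and Its Discretization}

\subsection{Forward and Reverse Process}
Let $\mu_*$ be the target. The Ornstein--Uhlenbeck process started from $X_0\sim\mu_*$
has at time $t$ the law $q_t$ of $\lambda_tX_0+\sigma_tW$, where $W\sim\cN(0,I)$ is
independent of $X_0$, $\lambda_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Fix a horizon $T$
and put $\varrho_t=q_{T-t}$. Then $\partial_t\varrho_t+\nabla\cdot(V_t\varrho_t)=0$, so
these densities are transported by the probability flow ODE
\begin{align}\label{e:ode}
\partial_tY_t=V_t(Y_t),\qquad V_t(x)=x+\nabla\log\varrho_t(x).
\end{align}
A sampler replaces $V_t$ by $\sV_t(x)=x+s_t(x)$, where $s_t$ is the learned score. It
starts from $\dY_0\sim\cN(0,I)$ and proceeds along a grid $0=t_0<\dots<t_M=T-\tau$ with
steps $H_i=t_{i+1}-t_i$. We write $\dvarrho_{T-\tau}$ for the law of the output and $\bT$
for the set of times at which the score is evaluated.

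\subsection{ODE Solvers}
An explicit \emph{Runge--Kutta scheme} with $J$ stages computes
\begin{align}\label{e:RK}
\dY^{(j)}=\dY_{t_i}+H_i\sum_{l<j}a_{jl}\sV_{t_i+c_lH_i}(\dY^{(l)}),\qquad
\dY_{t_{i+1}}=\dY_{t_i}+H_i\sum_{j=1}^Jb_j\sV_{t_i+c_jH_i}(\dY^{(j)}),
\end{align}
where $c_j=\sum_la_{jl}\in[0,1]$. It has order $p$ if its error over one step of size
$h$ is $O(h^{p+1})$ for every smooth ODE. Order $p\ge2$ implies $\sum_jb_j=1$ and
$\sum_jb_jc_j=1/2$.

A \emph{multistep scheme} with window $w$ evaluates the score once per step and sets
\begin{align}\label{e:multi}
\dY_{t_{i+1}}=\dY_{t_i}+H_i\sum_{j=0}^{w-1}b_{ij}\sV_{t_{i-j}}(\dY_{t_{i-j}}),
\qquad i\ge w-1.
\end{align}
For $i<w-1$ we put $\dY_{t_{i+1}}=\dY_{t_i}$, since the velocity is nearly zero at the
start. The scheme has order $p\geq 1$ and weight bound $B$ if, for all $i\ge w-1$ and all
polynomials $Q$ of degree less than $p$,
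\begin{align}\label{e:order}
H_i\sum_jb_{ij}Q(t_{i-j})=\int_{t_i}^{t_{i+1}}Q(t)\,\rd t,\qquad \sum_j|b_{ij}|\le B.
\end{align}
The Adams--Bashforth scheme is the case $w=p$. Its weight bound depends only on $p$ when
the steps within each window are comparable.

\section{Convergence Analysis and Main Results}

\begin{assumption}\label{a:target}
The target is $\mu_*=\int\cN(m_\theta,\Sigma_\theta)\,\nu(\rd\theta)$, where $\nu$ is a
probability measure on a compact set $\Theta$ of pairs $\theta=(m_\theta,\Sigma_\theta)$.
For some $D\ge1$, all pairs satisfy $\|m_\theta\|\le D\sqrt d$ and
$0\preceq\Sigma_\theta\preceq D^2I$. The set $\Theta$ is partitioned into $K$ Borel
cells, each of diameter at most $\sigma_\tau^4/(D^2d)$ in the metric
$\|m-m'\|+\|\Sigma-\Sigma'\|_{\op}$.
\end{assumption}

For a mixture of $K$ Gaussians, each cell is a single point.

\begin{assumption}\label{a:score}
For each $t\in\bT$ there are a Borel set $\cB_t$ and a $C^1$ field $\epsilon_t$ on
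$\bR^d$ such that $s_t=\nabla\log\varrho_t+\epsilon_t$ outside $\cB_t$. The functions
$\omega_t=\sigma_{T-t}\|\epsilon_t\|+\sigma_{T-t}^2\|\nabla\epsilon_t\|_F$ and the sets
$\cB_t$ satisfy
\begin{align*}
\sup_x\omega_t(x)\le1,\qquad \|\omega_t\|_{L^2(\varrho_t)}\le\eS,\qquad
\sum_{t\in\bT}\varrho_t(\cB_t)\le\eX .
\end{align*}
\end{assumption}

Exact scores have $\eS=\eX=0$. Control of the Jacobian error is customary for
deterministic samplers \cite{LWCC,LZWC}. Proposition \ref{p:C2} derives Assumption
\ref{a:score} from hypotheses of the kind used in \cite{HHL}.

\begin{assumption}\label{a:grid}
We have $T\ge2$, $0<\tau\le1$, and $H_i\le H\sigma_{T-t_i}^2$ for all $i$.
\end{assumption}

Throughout, $\delta\in(0,1/2)$ is arbitrary and
\begin{align}\label{e:params}
\Lambda=\log\frac{3MK}{\delta},\qquad R=D\sqrt{\Lambda(d+\Lambda)},\qquad
T_\tau=T+\log\frac1{\sigma_\tau}.
\end{align}
Thus $R$ equals $D\sqrt d$ up to logarithmic factors.

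\begin{theorem}\label{t:multi}
Adopt Assumptions \ref{a:target}--\ref{a:grid}. Consider a multistep scheme of order $p$
with window $w$ and weight bound $B$. If $Bw\Lambda H\le c$, then
\begin{align*}
\TV(\varrho_{T-\tau},\dvarrho_{T-\tau})\le C\bigl(DRe^{-T}+\delta+\eX\bigr)
+CBT_\tau\Bigl(\sqrt\Lambda\,\eS+R\,(Cw\Lambda H)^p\Bigr).
\end{align*}
The constants $c$ and $C$ are universal. In particular, they do not depend on $p$.
\end{theorem}

\begin{corollary}\label{c:polylog}
Let $0<\tau\le1$ and $L=\log\bigl(2Dd\log(3K)/(\sigma_\tau\delta)\bigr)$. There is a
multistep scheme, depending only on $d,D,K,\tau,\delta$, that uses
\begin{align*}
M\le CL^3(\log K+L)
\end{align*}
score evaluations and, under Assumptions \ref{a:target} and \ref{a:score}, satisfies
\begin{align*}
\TV(\varrho_{T-\tau},\dvarrho_{T-\tau})\le C\bigl(\delta+\eX+L\sqrt{\log K+L}\;\eS\bigr).
\end{align*}
\end{corollary}

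\begin{theorem}\label{t:RK}
Adopt Assumptions \ref{a:target}--\ref{a:grid}. Every explicit Runge--Kutta scheme of
order $p\ge2$ satisfies
\begin{align*}
\TV(\varrho_{T-\tau},\dvarrho_{T-\tau})\le C\bigl(D\sqrt d\,e^{-T}+\delta+\eX\bigr)
+CT_\tau\Bigl(\sqrt\Lambda\,\eS+\bigl(\Lambda\sqrt R\,H\bigr)^p\Bigr).
\end{align*}
\end{theorem}

\begin{theorem}\label{t:lower}
Let $T\ge2$ and $0\le\tau\le1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Run the classical fourth-order Runge--Kutta scheme with exact scores and uniform
steps $H_i=H$, where $1/d\le H\le c$. There is a mixture of two Gaussians, with means of
norm at most $1$ and diagonal covariances between $I$ and $3I$, for which the marginals
of the first coordinate satisfy
\begin{align*}
\TV\bigl(\varrho^{(1)}_{T-\tau},\dvarrho^{(1)}_{T-\tau}\bigr)\ge
c\min\{1,dH^4\}-C\sqrt d\,e^{-T}.
\end{align*}
\item Fix an explicit Runge--Kutta scheme of order $p\ge2$ with all $b_j\ge0$. Let $d$ be
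large and $\mu_*=\cN(0,2I)$. There is a learned score, exact outside sets $\cB_t$ with
$\varrho_t(\cB_t)\le2e^{-c\log^2d}$, such that
$\TV(\varrho_{T-\tau},\dvarrho_{T-\tau})\ge1/2$ on every grid with $\max_iH_i\le1$ and
$M\le c\,d^{1/4}/\sqrt{\log d}$.
\end{enumerate}
\end{theorem}

For fixed $\tau>0$, uniform steps $H$ satisfy Assumption \ref{a:grid} with
$H/\sigma_\tau^2$ in place of $H$. Hence part (a) matches Theorem \ref{t:RK} up to
logarithmic factors, and it disproves the conjectured bound $O(\esc+H^p)$. For
two-component mixtures with exact scores, the classical Runge--Kutta scheme needs order
$d^{1/4}$ uniform steps in the worst case. The Adams--Bashforth scheme of the same order
needs only $d^{1/8}$, up to logarithmic factors.

\subsection{Proof Mechanism}
Fix a typical point and the component that generated it. We write the velocity as the
affine velocity of that component plus a correction caused by all other components. The
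affine part has size $\sqrt d$, but its Jacobian is bounded. The correction has size
$\sqrt\Lambda$, and it is holomorphic for a time of order $1/\Lambda$ within distance
$1/\sqrt\Lambda$ of the trajectory (Proposition \ref{p:tube}). These three scales do not
involve $d$. The reason is that a competing component has a rapidly varying likelihood
ratio only where that ratio is exponentially small.

The thin tube around the trajectory separates the two families of solvers. A multistep
scheme evaluates the score only at its own iterates, which are accurate to high order
and stay in the tube. The second stage of a Runge--Kutta scheme is an Euler step, which
misses the trajectory by about $\sqrt d\,H^2$. When $H\gg d^{-1/4}$, this stage leaves
the tube and can be assigned to the wrong component. The effect resembles order
reduction for stiff equations \cite{PR,HW}, with the dimension in the role of stiffness.

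Several ingredients have precedents. Comparing the exact flow, the scheme with exact
scores, and the scheme with learned scores is the approach of \cite{HHL}. Typical sets
built from a union bound over a net appear in \cite{LY,LCW}. Polynomial approximation of
the flow is used in \cite{GCS}, and analytic continuation and extrapolation in
\cite{CCCLWZ,WZ}. Viewing a multistep scheme as a one-step map goes back to \cite{Kirch}.

\begin{remark}\label{r:sharp}
The term $\sqrt d\,H^p$ in Theorem \ref{t:multi} cannot be improved. For
$\mu_*=\cN(m,I)$ with $\|m\|=\sqrt d$ we have $V_t=e^{t-T}m$, so any scheme reduces to
its quadrature rule. The Adams--Bashforth rule has order exactly $p$. With small uniform
steps and large $T$, the output is therefore a translate of the target by a vector of
length comparable to $\sqrt d\,H^p$. The same example shows that Theorem \ref{t:RK} is
sharp for the explicit trapezoidal rule.
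\end{remark}

\begin{remark}
Early stopping is needed only for degenerate components. If all
$\Sigma_\theta\succeq\sigma_\tau^2I$, then $\mu_*$ is itself the law $q_\tau$ of the
mixture with parameters
$(m_\theta/\lambda_\tau,(\Sigma_\theta-\sigma_\tau^2I)/\lambda_\tau^2)$. Our results,
applied to that mixture, bound the distance to $\mu_*$.
\end{remark}

\begin{remark}
Assumption \ref{a:target} covers latent-variable models in which
$(m_\theta,\Sigma_\theta)$ is a Lipschitz function of a bounded $k$-dimensional variable.
There $\log K$ is of order $k$, up to a logarithm. It also covers every distribution on
$[-D,D]^d$, with $\Sigma_\theta=0$ and $\log K\le Cd\log(2Dd/\sigma_\tau)$. The hard
instances of \cite{XP} have $\log K$ of order $d$, so they are consistent with Corollary
\ref{c:polylog}.
\end{remark}

The next statement, proved in Appendix \ref{app:C2}, shows that all our step counts
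remain valid under an inverse-polynomial $L^2$ error and a $C^2$ bound alone.

\begin{proposition}\label{p:C2}
Adopt Assumption \ref{a:target}. Suppose that for each $t\in\bT$ the field $s_t$ is
$C^2$, its second partial derivatives are bounded by $\widetilde K\ge1$, and
$\sigma_{T-t}\|s_t-\nabla\log\varrho_t\|_{L^2(\varrho_t)}\le\esc$, where
$0<\esc<1/3$. Put $\Pi=(2\widetilde KDd\log(1/\esc)/\sigma_\tau)^C$. If
$\Pi\esc^{1/4}\le1$, then Assumption \ref{a:score} holds with $\eS=\Pi\esc^{1/4}$ and
$\eX=|\bT|\,\Pi\esc^{1/4}$.
\end{proposition}

\section{Discrete Flows and Proofs of the Upper Bounds}

\subsection{Maps Close to the Identity}
The following lemma is a finite-dimensional form of the change of variables formula on
Gaussian space \cite{UZ}. It applies to $\varrho_t$ and to each of its components with
$\sigma=\sigma_{T-t}$, because these are convolutions with $\cN(0,\sigma^2I)$.

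\begin{lemma}\label{l:near}
Let $\varrho$ be a smooth positive density with
$\nabla^2\log\varrho\succeq-\sigma^{-2}I$. Let $u:\bR^d\to\bR^d$ be $C^1$ with
$\|\nabla u\|_{\op}\le1/2$, and put $\mathcal Q(u)=\sigma^{-2}\|u\|^2+\|\nabla u\|_F^2$.
Then $\id+u$ is a $C^1$ diffeomorphism, and:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\bE_\varrho\exp(\dv_\varrho u-\mathcal Q(u))\le1$.
\item If $u$ has compact support, then
$\Hel((\id+u)_\#\varrho,\varrho)^2\le\bE_\varrho\mathcal Q(u)$.
\item If $\sup\mathcal Q(u)\le1/(4\Lambda^2)$, then
$\bE_\varrho[g\circ(\id+u)]\le e^3\bE_\varrho g+2e^{-2\Lambda}$ for every Borel function
$0\le g\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Invertibility follows from the contraction principle. Let
\[
\mathcal J(x)=\frac{\varrho(x+u(x))\det(I+\nabla u(x))}{\varrho(x)},
\]
so that $\bE_\varrho[\mathcal J\cdot g\circ(\id+u)]=\bE_\varrho g$. If
$\|A\|_{\op}\le1/2$, then $|\tr A^k|\le2^{2-k}\|A\|_F^2$ for $k\ge2$, and hence
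$\log\det(I+A)\ge\tr A-\|A\|_F^2$. Together with Taylor's formula for $\log\varrho$, this
gives
\[
\log\mathcal J\ge\dv_\varrho u-\mathcal Q(u).
\]
Since $\bE_\varrho\mathcal J=1$, we obtain (a). For (b), use
$\KL((\id+u)_\#\varrho\,\|\,\varrho)=-\bE_\varrho\log\mathcal J$ and
$\bE_\varrho\dv_\varrho u=0$. For (c), apply (a) to $-\Lambda u$. By Markov's inequality,
$\dv_\varrho u<-2$ has probability at most $e^{1/4-2\Lambda}$. Outside this event,
$\mathcal J\ge e^{-3}$.
\end{proof}

\subsection{The Flow Near Typical Points}
Fix $t\in[0,T-\tau]$ and write $\sigma=\sigma_{T-t}$. Let $\phi_z$ be the flow of
\eqref{e:ode} from time $t$ to time $t+z$. For real $z$ with $t+z<T$ it is a
diffeomorphism of $\bR^d$, since $V$ is smooth and grows at most linearly. For a $C^1$
map $f$ defined near $x$, with values in $\bC^d$, put
\begin{align}\label{e:bracket}
[f](x)=\frac{\sqrt\Lambda}{\sigma}\|f(x)\|+\|\nabla f(x)\|_F .
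\end{align}
The next proposition contains the main use of the mixture structure. It is proved in
Appendix \ref{app:tube}.

\begin{proposition}\label{p:tube}
Adopt Assumption \ref{a:target}. There are a universal $c_0\in(0,1/4)$ and a compact set
$\cG_t$ with $\varrho_t(\cG_t^c)\le CKe^{-\Lambda}$ such that the following holds. Let
$x$ belong to $\cU_t=\{x:\operatorname{dist}(x,\cG_t)<c_0\sigma/\sqrt\Lambda\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The flow $\phi_z(x)$ is holomorphic on the disc $|z|\le c_0\sigma^2/\Lambda$, where
it satisfies $\|\phi_z(x)\|\le CD\sqrt{d+\Lambda}$ and
$\|\nabla\phi_z(x)-I\|_{\op}\le1/2$. The velocity $V_{t+z}(y)$ is holomorphic in $(z,y)$
for such $z$ and $\|y-\phi_z(x)\|\le c_0\sigma/\sqrt\Lambda$.
\item On this disc, $[V_{t+z}\circ\phi_z](x)\le CR/\sigma^2$.
\item If $X,X'$ are $C^1$ maps with $[X-\phi_z](x)\le c_0$ and $[X'-\phi_z](x)\le c_0$,
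then
\[
[V_{t+z}\circ X-V_{t+z}\circ X'](x)\le C\Lambda\sigma^{-2}\,[X-X'](x).
\]
\end{enumerate}
\end{proposition}

We have no useful bounds outside $\cU_t$, so we modify the numerical maps there. A
\emph{cutoff} is a function $\chi\in C_c^1(\cU_t)$ with $0\le\chi\le1$ and
$\|\nabla\chi\|\le C\sqrt\Lambda/\sigma$. By mollifying functions of the distance to
$\cG_t$, we choose cutoffs $\chi_t$ and $\chi_t'$ with $\chi_t=1$ on $\cG_t$ and
$\chi_t'=1$ on $\supp\chi_t$.

\begin{lemma}\label{l:cut}
Let $0\le h\le c_0\sigma^2/\Lambda$, let $\chi$ be a cutoff, and let $e:\cU_t\to\bR^d$
be $C^1$. Put $\Phi=\phi_h+\chi e$ and $f=[e]\mathbf 1_{\supp\chi}$. Then
$\Phi=(\id+u)\circ\phi_h$, where $[u]\circ\phi_h\le Cf$. If $\sup f\le c$, then $\Phi$ is
a $C^1$ diffeomorphism and
\begin{align}\label{e:hel}
\Hel(\Phi_\#\varrho_t,\varrho_{t+h})\le C\|f\|_{L^2(\varrho_t)} .
\end{align}
If $\sup f\le c/\Lambda$, then
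$\bE_{\varrho_t}[g\circ\Phi]\le e^3\bE_{\varrho_{t+h}}g+2e^{-2\Lambda}$ for $0\le g\le1$.
\end{lemma}

\begin{proof}
Take $u=(\chi e)\circ\phi_h^{-1}$. We have $[\chi e]\le Cf$, and
$\|(\nabla\phi_h)^{-1}\|_{\op}\le2$ on $\cU_t$. This gives the bound on $[u]$. Since
$|\partial_t\sigma_t^2|\le2$, we have $\sigma_{T-t-h}^2\ge\sigma^2/2$. Now apply Lemma
\ref{l:near} to $\varrho_{t+h}=(\phi_h)_\#\varrho_t$, with $\mathcal Q(u)\le2[u]^2$.
\end{proof}

Both upper bounds end with the same coupling. Suppose that we are given maps $\Phi_i$
and sets $\cA_i$ with the following property: every sequence with $Z_i\in\cA_i$ and
$Z_{i+1}=\Phi_i(Z_i)$ for all $i<M$ is a run of the numerical scheme. By gluing maximal
couplings, we construct $Z_i\sim\varrho_{t_i}$ such that $Z_0\ne\dY_0$ has probability
$\TV(\varrho_0,\cN(0,I))$, and $Z_{i+1}\ne\Phi_i(Z_i)$ has probability
$\TV((\Phi_i)_\#\varrho_{t_i},\varrho_{t_{i+1}})$. Therefore
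\begin{align}\label{e:couple}
\TV(\varrho_{T-\tau},\dvarrho_{T-\tau})\le CD\sqrt d\,e^{-T}+\sum_{i<M}
\Bigl(\varrho_{t_i}(\cA_i^c)+\Hel\bigl((\Phi_i)_\#\varrho_{t_i},\varrho_{t_{i+1}}\bigr)\Bigr).
\end{align}
For the first term we used convexity:
$\KL(\varrho_0\,\|\,\cN(0,I))\le\bE\,\KL(\cN(\lambda_TX_0,\sigma_T^2I)\,\|\,\cN(0,I))
\le CD^2de^{-2T}$. Finally, the relative steps $\eta_i=H_i/\sigma^2_{T-t_i}\le H$ satisfy
\begin{align}\label{e:sumeta}
\sum_i\eta_i\le\int_\tau^T\sigma_t^{-2}\,\rd t\le T_\tau .
\end{align}

\subsection{Proof of Theorem \ref{t:multi}}
Put $\gamma=R(2w\Lambda H/c_0)^p$. We may assume $\gamma\le1$ and $DRe^{-T}\le1$, since
otherwise the claim is trivial. We have
$\sigma^2_{T-t_{i+1}}\ge(1-2H)\sigma^2_{T-t_i}$. Thus $\sigma^2$ changes by a factor of
at most two over $w$ steps, and the quantities \eqref{e:bracket} at different times of
one window are comparable.

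\textbf{One-step maps.} Let $\phi^i$ be the exact flow from $t_i$ to $t_{i+1}$. We define
recursively
\[
\Phi_i=\phi^i+\chi_{t_i}e_i,\qquad f_i=[e_i]\mathbf 1_{\supp\chi_{t_i}} .
\]
For $i<w-1$ we take $e_i=\id-\phi^i$. For $i\ge w-1$ we take
\begin{align}\label{e:ei}
e_i=\id+H_i\sum_{j=0}^{w-1}b_{ij}\,(V_{t_{i-j}}+\epsilon_{t_{i-j}})\circ X_j-\phi^i,
\qquad X_j=\Phi_{i-j}^{-1}\circ\dots\circ\Phi_{i-1}^{-1},\quad X_0=\id .
\end{align}
The maps $X_j$ recover the earlier iterates from the current one. We prove by induction
on $i$ that
\begin{align}\label{e:ind}
\sup f_i\le c_*/w
\end{align}
for a small universal $c_*$. By Lemma \ref{l:cut}, each $\Phi_i$ is then a
diffeomorphism, so the recursion is well defined. The property required for
\eqref{e:couple} holds with $\cA_i=\cG_{t_i}\setminus\cB_{t_i}$.

\textbf{The initial steps.} These steps lie in $[0,1]$. Let $\mathsf m_\theta$ and
$P_\theta$ be the mean and the precision matrix of component $\theta$ of $\varrho_t$, and
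let $v_\theta(y)=(I-P_\theta)y+P_\theta\mathsf m_\theta$. With expectations taken under
the posterior law of $\theta$ given $y$,
\[
V_t=\bE v_\theta,\qquad \nabla V_t=\bE(I-P_\theta)+\operatorname{Cov}(v_\theta).
\]
For $t\le1$ we have $\|I-P_\theta\|_{\op}\le CD^2e^{-2T}\le Ce^{-T}$ and
$\|P_\theta\mathsf m_\theta\|\le CD\sqrt d\,e^{-T}$. Hence $[V_t](y)\le CRe^{-T}$ when
$\|y\|\le CD\sqrt{d+\Lambda}$. By Proposition \ref{p:tube}(i), $f_i\le CHRe^{-T}$ for
$i<w-1$. This gives \eqref{e:ind} for these steps.

\textbf{Estimate for the earlier iterates.} Fix $i\ge w-1$. We use the notation of
Proposition \ref{p:tube} at time $t=t_i$, and evaluate all brackets at a point
$x\in\cU_t$. The times $z_j=t_{i-j}-t_i$ satisfy
$|z_j|\le2wH\sigma^2\le c_0\sigma^2/(2\Lambda)$. We claim that
\begin{align}\label{e:hist}
[X_j-\phi_{z_j}]\le C\sum_{l=1}^{j}f_{i-l}\circ X_l,\qquad 0\le j<w .
\end{align}
Write $\Phi_{i-j}=(\id+u)\circ\phi^{i-j}$ as in Lemma \ref{l:cut}. We obtain $X_j$ from
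$X_{j-1}$ by a jump to $X'=(\id+u)^{-1}\circ X_{j-1}$, followed by the exact backward
flow over one step. Suppose that the deviation from $\phi_z$ has so far been at most
$c_0$. Then $\|\nabla X'\|_{\op}\le2\|\nabla X_{j-1}\|_{\op}\le4$. Since
$X'=\phi^{i-j}\circ X_j$, the jump has size
\[
[X_{j-1}-X']=[u\circ X']\le Cf_{i-j}\circ X_j .
\]
Between jumps, Proposition \ref{p:tube}(iii) and Gr\"onwall's inequality apply. Over the
whole window they multiply the deviation by at most $e^{Cw\Lambda H}\le2$. By
\eqref{e:ind}, the deviation is at most $Cc_*<c_0$ throughout, so by continuity the
supposition never fails. This proves \eqref{e:hist}, and also $\|\nabla X_j\|_{\op}\le2$.

\textbf{Estimate for one step.} Let $g(z)=V_{t+z}\circ\phi_z$. Then
\begin{align*}
e_i={}&\Bigl(H_i\sum_jb_{ij}g(z_j)-\int_0^{H_i}g(z)\,\rd z\Bigr)\\
&+H_i\sum_jb_{ij}\bigl(V_{t_{i-j}}\circ X_j-V_{t_{i-j}}\circ\phi_{z_j}\bigr)
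+H_i\sum_jb_{ij}\,\epsilon_{t_{i-j}}\circ X_j .
\end{align*}
By Proposition \ref{p:tube}(ii) and Cauchy's estimates, $g$ differs from its Taylor
polynomial of degree $p-1$ by at most $C\gamma/\sigma^2$ in the bracket, for
$|z|\le2wH\sigma^2$. By \eqref{e:order}, the first term is therefore at most
$CB\eta_i\gamma$. We bound the second term by Proposition \ref{p:tube}(iii) and
\eqref{e:hist}, and the third by the definition of $\omega_t$. This gives
\begin{align}\label{e:rec}
f_i\le C\eta_i\Bigl(B\gamma+B\Lambda\sum_{j=1}^{w-1}f_{i-j}\circ X_j
+\sqrt\Lambda\sum_{j=0}^{w-1}|b_{ij}|\,\omega_{t_{i-j}}\circ X_j\Bigr).
\end{align}
In particular $f_i\le CB\Lambda H$. This proves \eqref{e:ind} once the constant $c$ in
the theorem is small enough.

\textbf{Summation.} Let $F_i=\|f_i\|_{L^2(\varrho_{t_i})}$ and
$S_i=\sum_{j=1}^{w-1}F_{i-j}$. The Hellinger distance is a metric and is invariant under
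diffeomorphisms. Thus \eqref{e:hel} gives
$\Hel((X_j)_\#\varrho_{t_i},\varrho_{t_{i-j}})\le CS_i$. For bounded $f$, the triangle
inequality in $L^2$ gives
\[
\|f\|_{L^2(\mu)}\le\|f\|_{L^2(\mu')}+\sup|f|\cdot\Hel(\mu,\mu').
\]
We apply this to each term of \eqref{e:rec}, using \eqref{e:ind} and $\omega_t\le1$, and
obtain
\[
F_i\le CB\eta_i\bigl(\gamma+\Lambda S_i+\sqrt\Lambda\,\eS\bigr),\qquad i\ge w-1 .
\]
Now sum over $i$. The terms containing $S_i$ contribute at most
$CBw\Lambda H\sum_iF_i\le\frac12\sum_iF_i$. With \eqref{e:sumeta} and the initial steps,
\[
\sum_iF_i\le CRe^{-T}+CBT_\tau\bigl(\gamma+\sqrt\Lambda\,\eS\bigr).
\]
Also $\sum_i\varrho_{t_i}(\cA_i^c)\le CMKe^{-\Lambda}+\eX\le C\delta+\eX$. The theorem
follows from \eqref{e:hel} and \eqref{e:couple}. \qed

\subsection{Proof of Corollary \ref{c:polylog}}
The Adams--Bashforth weights grow exponentially in $p$, so we use a longer window. Let
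$A$ be a large universal constant and set
\[
T=p=\lceil AL\rceil,\qquad w=8p^2,\qquad M=\lceil A^4L^3(\log K+L)\rceil .
\]
Choose the grid so that $\int_{t_i}^{t_{i+1}}\sigma_{T-t}^{-2}\,\rd t$ has the same value
$H$ for all $i$. Then Assumption \ref{a:grid} holds and $H\le T_\tau/M$. Since
$\Lambda\le C(\log K+L+\log A)$, we have $w\Lambda H\le C(\log A)/A$. For large $A$, the
steps within a window differ by a factor of at most two.

Every point of $\mathcal I=[t_{i-w+1},t_{i+1}]$ is thus within $2|\mathcal I|/w$ of one
of the nodes $t_{i-w+1},\dots,t_i$. For a polynomial $Q$ of degree less than $p$, the
Markov brothers' inequality states that
$\sup_{\mathcal I}|Q'|\le2p^2|\mathcal I|^{-1}\sup_{\mathcal I}|Q|$. Hence
\[
\sup_{\mathcal I}|Q|\le\max_j|Q(t_{i-j})|+\frac{4p^2}{w}\sup_{\mathcal I}|Q|,
\qquad\text{so}\qquad \sup_{\mathcal I}|Q|\le2\max_j|Q(t_{i-j})| .
\]
The average of $Q$ over $[t_i,t_{i+1}]$ is therefore a linear functional of norm at most
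$2$ on a subspace of $(\bR^w,\|\cdot\|_\infty)$. By the Hahn--Banach theorem, there are
weights satisfying \eqref{e:order} with $B=2$. They can be computed by linear
programming.

For large $A$, Theorem \ref{t:multi} applies, with $Cw\Lambda H\le e^{-1}$. Since
$\log(DRT_\tau)\le C(L+\log A)$, we also have $DRT_\tau e^{-p}\le\delta$. \qed

\subsection{Proof of Theorem \ref{t:RK}}
Put $\Gamma=\Lambda\sqrt R$, so that $\Gamma\ge\Lambda^{3/2}$. Let $c_*$ be a small
constant depending on the tableau. We may assume $\Gamma H\le c_*$, since otherwise the
claim is trivial. Fix $t=t_i$, and evaluate all brackets at a point $x\in\cU_t$.

\textbf{The scheme with exact scores.} We allow a complex step $h$ with
$\eta=|h|/\sigma^2\le c_*/\Gamma$. Let $X_j$ be the stage maps and $\overline\phi_h$ the
update map of \eqref{e:RK}, with $V$ in place of $\sV$. With $g(z)=V_{t+z}\circ\phi_z$,
Proposition \ref{p:tube}(ii) and Cauchy's estimates give, for $|z|\le|h|$,
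\[
[g(z)-g(0)]\le CR\Lambda\eta/\sigma^2,\qquad
[g(z)-g(0)-zg'(0)]\le CR(\Lambda\eta)^2/\sigma^2 .
\]
We have
\[
X_j-\phi_{c_jh}=h\sum_{l<j}a_{jl}\bigl(V_{t+c_lh}\circ X_l-g(c_lh)\bigr)
+\Bigl(h\sum_{l<j}a_{jl}\,g(c_lh)-\int_0^{c_jh}g(z)\,\rd z\Bigr).
\]
The last term vanishes for constant $g$. Induction on $j$ with Proposition
\ref{p:tube}(iii) gives
\begin{align}\label{e:stage}
[X_j-\phi_{c_jh}]\le CR\Lambda\eta^2\le Cc_*^2/\Lambda .
\end{align}
So all stages remain in the region where $V$ is holomorphic, and they are holomorphic in
$h$. The final quadrature is exact for affine $g$, because $p\ge2$. The same
decomposition therefore gives $[\overline\phi_h-\phi_h]\le CR\Lambda^2\eta^3$. This is at
most $C/\Gamma$ on the circle $\eta=c_*/\Gamma$.

By the order conditions, the Taylor coefficients of $\overline\phi_h-\phi_h$ at $h=0$
vanish up to degree $p$ for every starting point. Hence so do those of its Jacobian. The
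Schwarz lemma now gives
\begin{align}\label{e:RKlocal}
[\overline\phi_h-\phi_h]\le C\eta\,(\Gamma\eta)^p .
\end{align}

\textbf{The score error.} Take $h=H_i$. Let $\widetilde X_j$ and $\widetilde\phi_h$ be
the stage maps and the update map with $V+\epsilon$ in place of $\sV$. Induction on $j$
with Proposition \ref{p:tube}(iii) gives
\begin{align}\label{e:RKscore}
\max_j\,[\widetilde X_j-X_j]+[\widetilde\phi_h-\overline\phi_h]
\le C\eta_i\sqrt\Lambda\sum_j\omega_{t+c_jh}\circ\widetilde X_j\le Cc_*/\Lambda .
\end{align}
Together with \eqref{e:stage}, this shows
$[\widetilde X_j-\phi_{c_jh}]\le Cc_*/\Lambda$. We apply the last part of Lemma
\ref{l:cut} with the cutoff $\chi_t'$. For $0\le f\le1$, it gives
\begin{align}\label{e:dom}
\bE_{\varrho_t}\bigl[\mathbf 1_{\supp\chi_t}\,f\circ\widetilde X_j\bigr]
\le e^3\,\bE_{\varrho_{t+c_jh}}f+2e^{-2\Lambda}.
\end{align}

\textbf{Conclusion.} Let $\Phi_i=\phi_h+\chi_t(\widetilde\phi_h-\phi_h)$. We combine
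\eqref{e:hel}, \eqref{e:RKlocal}, \eqref{e:RKscore}, and \eqref{e:dom} with
$f=\omega_{t+c_jh}^2$, and obtain
\[
\Hel\bigl((\Phi_i)_\#\varrho_{t_i},\varrho_{t_{i+1}}\bigr)
\le C\eta_i\bigl((\Gamma H)^p+\sqrt\Lambda\,\eS\bigr)+Ce^{-\Lambda}.
\]
Let $\cA_i$ be the set of $x\in\cG_t$ with $\widetilde X_j(x)\notin\cB_{t+c_jh}$ for all
$j$. On $\cA_i$, the map $\Phi_i$ is the numerical update. Each time in $\bT$ is used by
at most $2J$ stages. Hence \eqref{e:dom}, applied to indicator functions, gives
$\sum_i\varrho_{t_i}(\cA_i^c)\le C(\delta+\eX)$. The theorem follows from
\eqref{e:couple} and \eqref{e:sumeta}. \qed

\section{Lower Bounds for Runge--Kutta Schemes}

In this section we shift reverse time by $T$. Thus $t\in[-T,-\tau]$, and the data is
scaled by $e^t$ at time $t$. Put $r(t)=\sqrt{1+e^{2t}}$, and note that $r''>0$. The
target $\cN(0,2I)$ has $\varrho_t=\cN(0,r^2I)$ and $V_t(x)=(r'/r)x$.

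\subsection{Proof of Theorem \ref{t:lower}(a)}
\textbf{The mixture.} Let $n\le d-1$, $\kappa=n^{-1/2}$ and $0<\alpha\le1$. Take
\[
\mu_*=\tfrac34\,\cN\bigl(0,\operatorname{diag}(1,2I_n,I)\bigr)
+\tfrac14\,\cN\bigl(\alpha e_1,\operatorname{diag}(1,(2+\alpha\kappa)I_n,I)\bigr).
\]
The last $d-n-1$ coordinates have zero velocity and play no role. Write the others as
$(x_1,x')$. Define $u$ by $\|x'\|^2=nr^2e^{\kappa u}$, and let $y=(x_1,u)$ and
$\langle y\rangle=1+\|y\|$. With $k(t)=e^{2t}/(r^2+\alpha\kappa e^{2t})$, the posterior
weight of the second component is $\pi=1/(1+e^{-\ell})$, where
\begin{align}\label{e:ell}
\ell(t,y)=-\log3+\alpha e^tx_1-\frac{\alpha^2e^{2t}}2
+\frac{\alpha k}2\,\frac{e^{\kappa u}-1}{\kappa}
+\frac{\log(1-\alpha\kappa k)+\alpha\kappa k}{2\kappa^2}.
\end{align}
The velocity is $\bigl(\alpha e^t\pi,\,(r'/r+\alpha\kappa k\pi/r^2)x'\bigr)$. The exact
flow therefore satisfies
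\begin{align}\label{e:2d}
\partial_ty=\alpha\,\pi(t,y)\,\mathbf v(t),\qquad \mathbf v=(e^t,\,2k/r^2).
\end{align}
We work in the region $|\kappa u|\le2$. There, each derivative of $\ell$ is bounded by a
constant times $\langle y\rangle$, and $\|\nabla_y\ell\|\le C\alpha$. All constants below
are independent of $n$, $\alpha$ and $T$.

\textbf{One step.} Consider a step of size $h$ from $(t,y)$. We regard the update as a
fifth stage, with $a_{5l}=b_l$ and $c_5=1$. Put $\beta_j=\sum_la_{jl}c_l-c_j^2/2$. The
classical scheme has $b=(\frac16,\frac13,\frac13,\frac16)$ and
$(\beta_1,\dots,\beta_4)=(0,-\frac18,\frac18,0)$, so
\begin{align}\label{e:96}
\sum_jb_j\beta_j^2=\frac1{96}.
\end{align}
For the linear equation with velocity $(r'/r)x'$, stage $j$ multiplies $x'$ by a scalar
$\gamma_j(t,h)$. Taylor expansion gives
\[
2\log\frac{\gamma_j\,r(t)}{r(t+c_jh)}=h^2A_j(t,h),\qquad
A_j(t,0)=2\beta_j\frac{r''}{r},\qquad A_5(t,h)=O(h^3).
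\]
For the mixture, let $\pi_l$ be the posterior weight at stage $l$. Stage $j$ then
multiplies $x'$ by $\gamma_j(1+\alpha\kappa hQ_j)$. Here $Q_j$ is a smooth function of
$t,h,\pi_1,\dots,\pi_{j-1}$, and it equals $\sum_la_{jl}\pi_lk/r^2$ at $h=0$. The
functions $A_j$ and $Q_j$, and their derivatives, are $O(e^{2t})$. In the coordinates
$y$, stage $j$ is
\begin{align}\label{e:stagey}
\Bigl(x_1+\alpha h\sum_la_{jl}e^{t+c_lh}\pi_l,\quad
u+\rho A_j+\frac2\kappa\log(1+\alpha\kappa hQ_j)\Bigr),\qquad \rho=\frac{h^2}{\kappa}.
\end{align}

Now treat $h$ and $\rho$ in \eqref{e:stagey} as independent small variables. Write the
difference between the update and the exact flow as $h\,\cE(h,\rho)$. For
$|\kappa u|\le1$, the function $\cE$ is smooth, and its derivatives of order at most five
are bounded by $Ce^t\langle y\rangle^C$. Moreover,
\begin{align}\label{e:E0}
\cE(0,\rho)=\alpha\Bigl(\sum_jb_j\,\pi\bigl(t,x_1,u+2\rho\beta_jr''/r\bigr)-\pi(t,y)\Bigr)
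\mathbf v(t).
\end{align}
By \eqref{e:96}, the coefficient of $\rho^2$ in \eqref{e:E0} is
$\frac{\alpha}{48}(r''/r)^2\,\partial_u^2\pi\,\mathbf v$. The logistic function has second
derivative $3/32$ at $-\log3$. Hence \eqref{e:ell} gives
\[
\partial_u^2\pi=\tfrac3{128}\alpha^2k^2+O\bigl((\alpha^3+\kappa)\langle y\rangle\bigr).
\]

Expand $\cE$ in monomials $h^a\rho^b$ with $a+b\le4$, and substitute $\rho=h^2/\kappa$.
The scheme has order four, so $\cE(h,h^2/\kappa)=O(h^4)$ as $h\to0$ for fixed $n$. Thus
the terms with $a+2b\le3$ sum to zero. The monomials with $a+2b=4$ are $\rho^2$,
$h^2\rho=\kappa\rho^2$ and $h^4=\kappa^2\rho^2$. All other monomials, and the remainder,
are of size at most $\rho^{5/2}$. Therefore
\begin{align}\label{e:Elead}
\cE=\rho^2\Bigl(\alpha^3g(t)\mathbf v(t)+O\bigl(\xi e^t\langle y\rangle^C\bigr)\Bigr),
\qquad g=\frac{(kr''/r)^2}{2048},\quad \xi=\alpha^4+\kappa+\sqrt\rho .
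\end{align}

\textbf{Global error.} Take $h=H$, so that $\rho^2=nH^4$. Start the scheme and the exact
flow from the same point, drawn from the exact initial law. This changes the law of the
output by at most $C\sqrt d\,e^{-T}$ in total variation. By concentration of the
chi-squared distribution, the initial point $y_0$ satisfies $|\kappa u_0|\le1/2$ except
with probability $Ce^{-cn}$. On this event, each moment of $\langle y_0\rangle$ is
bounded.

Step $i$ moves either trajectory by at most $CHe^{t_i}$. So both stay within a constant
distance of $y_0$, and in the region $|\kappa u|\le1$ if $n$ is large. In this region the
one-step flow of \eqref{e:2d} has Jacobian $I+O(\alpha^2He^{t_i})$. We sum
\eqref{e:Elead} and use the discrete Gr\"onwall inequality. The final first coordinates
$\widetilde x_1$ and $x_1$ of the scheme and the flow then satisfy
\[
\widetilde x_1-x_1=\rho^2\Bigl(\alpha^3\bar g+O\bigl(\xi\langle y_0\rangle^C\bigr)\Bigr),
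\qquad \bar g=\sum_iHe^{t_i}g(t_i)\in[c,C].
\]
The lower bound on $\bar g$ holds because $g>0$ and the grid covers $[-2,-1]$. The
variable $x_1$ is a mixture of two unit-variance Gaussians with means in $[0,1]$, so
$\bE\tanh'(x_1)\ge c$. Consequently,
\[
\bE\tanh\widetilde x_1-\bE\tanh x_1\ge c\alpha^3\rho^2-C\xi\rho^2-Ce^{-cn}.
\]
First fix $\alpha$ small, and then fix $\rho_0$ small. Take
$n=\min\{d-1,\lfloor\rho_0^2H^{-4}\rfloor\}$. If the constant in the condition
$1/d\le H\le c$ is small enough, then $n$ is as large as we wish, and
\[
\tfrac12\min\{\rho_0^2,dH^4\}\le\rho^2\le\rho_0^2,\qquad \rho^2\ge(n+1)^{-4}.
\]
The two error terms are then at most half of the main term. Since $|\tanh|\le1$, part
(a) follows. \qed

\subsection{Proof of Theorem \ref{t:lower}(b)}
Let $\cB_t=\{x:|\,\|x\|/r(t)-\sqrt d\,|>\log d\}$. Gaussian concentration gives
$\varrho_t(\cB_t)\le2e^{-c\log^2d}$. Define the learned score by $\sV_t=V_t$ outside
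$\cB_t$ and $\sV_t=d\,e_1$ on $\cB_t$. Call a stage \emph{regular} if it lies outside the
set $\cB_t$ belonging to its time $t$.

A regular stage has velocity of norm at most $Ce^{2t}\sqrt d$. Over the whole run,
regular stages therefore contribute a displacement of total length at most $C\sqrt d$.
Since $b_j\ge0$, the other stages can only increase the first coordinate. Suppose that
$\|\dY_0\|\le2\sqrt d$. We show that the output has first coordinate at least $\sqrt d$.
This proves the claim, since that event has probability $o(1)$ under the target.

Some step $[t,t+h]$ that meets $[-2,-1]$ has $1/M\le h\le1$. Let $x$ be the iterate at
its start. If $x_1$ exceeds a large multiple of $\sqrt d$, we are done. Otherwise
$\|x\|\le C\sqrt d$. For a regular stage $j$ of this step, \eqref{e:RK} then gives
\[
dh\,\Bigl|\sum_{l\text{ not regular}}a_{jl}\Bigr|\le C\sqrt d .
\]
The sum takes finitely many values and $dh\ge d^{3/4}$, so the sum vanishes for large
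$d$. Thus stage $j$ equals $x+h\sum_{l\text{ regular}}a_{jl}V_{t+c_lh}(\dY^{(l)})$, and
$\sum_{l\text{ regular}}a_{jl}=c_j$.

We claim, by induction on $j$, that every regular stage has $c_j=0$ and equals $x$. By
the induction hypothesis, a regular stage $j$ equals $x+c_jhV_t(x)$. Suppose that
$c_j\ne0$. Then some earlier stage is regular, so $x\notin\cB_t$. Since $r''\ge c$ on
$[-3,0]$,
\[
\frac{\|x+c_jhV_t(x)\|}{r(t+c_jh)}=\frac{\|x\|}{r(t)}\cdot
\frac{r(t)+c_jhr'(t)}{r(t+c_jh)}\le(\sqrt d+\log d)(1-ch^2)<\sqrt d-\log d,
\]
by the bound on $M$. This contradicts the regularity of stage $j$.

Hence $\sum_{j\text{ not regular}}b_j\ge\sum_jb_jc_j=1/2$. These stages add at least
$dh/2\ge d^{3/4}/2$ to the first coordinate, which completes the proof. \qed

\section{Conclusion}
General covariances are no obstacle to deterministic sampling with polylogarithmically
many score evaluations. The choice of solver matters, however, beyond its classical
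order. Multistep schemes turn higher order into a smaller power of the dimension, while
Runge--Kutta schemes are limited by the accuracy of their internal stages.

Some questions remain open. With exact scores, particular tableaus may beat $d^{1/4}$.
For the third-order scheme used in \cite{HHL}, Remark \ref{r:sharp} and Theorem
\ref{t:RK} leave the range between $d^{1/6}$ and $d^{1/4}$. We have not treated
exponential integrators. The logarithmic factors and the exponent $1/4$ in Proposition
\ref{p:C2} are not optimized.

\appendix

\section{Proof of Proposition \ref{p:tube}}\label{app:tube}

Fix $t$ and write $\sigma=\sigma_{T-t}$ and $\lambda=\lambda_{T-t}$. Component $\theta$ of
$\varrho_t$ is the Gaussian density $\varrho_\theta$ with mean
$\mathsf m_\theta=\lambda m_\theta$ and precision matrix
$P_\theta=(\lambda^2\Sigma_\theta+\sigma^2I)^{-1}\preceq\sigma^{-2}I$. At time $t+z$ it has
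mean $e^z\mathsf m_\theta$ and precision
\[
P_\theta(z)=e^{-2z}P_\theta R_\theta,\qquad R_\theta=(I-\zeta P_\theta)^{-1},\qquad
\zeta=1-e^{-2z}.
\]
For complex $|z|\le\sigma^2/8$ we have $|\zeta|\le\sigma^2/3$, so
$\|R_\theta\|_{\op}\le3/2$ and $\|P_\theta(z)\|_{\op}\le2\sigma^{-2}$. The log-density
$\log\varrho_\theta(z,y)$ and the score
$s_\theta(z,y)=-P_\theta(z)(y-e^z\mathsf m_\theta)$ are thus holomorphic for such $z$ and
all $y\in\bC^d$. The component velocity $v_\theta=y+s_\theta$ has the flow
\begin{align}\label{e:psi}
\psi(z)=e^z\mathsf m_\theta+S(x-\mathsf m_\theta),\qquad S=e^z(I-\zeta P_\theta)^{1/2}.
\end{align}
The matrices $S$ and $S^{-1}$ are symmetric and have bounded operator norm. Since
$P_\theta(z)=P_\theta S^{-2}$, we have $s_\theta(z,\psi(z))=S^{-1}s_\theta(0,x)$.

\subsection{Comparison of Two Components}
Fix $\theta$. For a second parameter $\vartheta$, consider the log-likelihood ratio and
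its first two spatial derivatives along the flow \eqref{e:psi}:
\[
\ell_\vartheta(z)=(\log\varrho_\vartheta-\log\varrho_\theta)(z,\psi(z)),\quad
g_\vartheta(z)=(s_\vartheta-s_\theta)(z,\psi(z)),\quad
E_\vartheta(z)=P_\theta(z)-P_\vartheta(z).
\]

\begin{lemma}\label{l:pair}
Fix $\theta,\vartheta$ and let $x\sim\varrho_\theta$. With probability at least
$1-Ce^{-\Lambda}$, the number $G=4\Lambda-\ell_\vartheta(0)$ satisfies $G\ge\Lambda$ and
\begin{align}\label{e:pair}
|\ell_\vartheta(z)-\ell_\vartheta(0)|+\sigma^2\|g_\vartheta(z)\|^2
+\sigma^4\|E_\vartheta(z)\|_F^2\le CG\qquad\text{for all }|z|\le\sigma^2/16 .
\end{align}
\end{lemma}

\begin{proof}
We drop the subscript from $\ell,g,E$, and write $\dv_\theta$ for
$\dv_{\varrho_\theta}$. Five times we use Markov's inequality in the following form: if
$\bE e^X\le C$, then $X\le\Lambda$ except with probability $Ce^{-\Lambda}$. We discard
these five exceptional events.

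\emph{Step 1: the time $z=0$.} Let $\mathsf A=\sigma^2\|g(0)\|^2$ and
$\mathsf F=\sigma^4\|E(0)\|_F^2$. As a function of $x$, the field $g(0)$ is affine with
Jacobian $E(0)$, and $\sigma^2\|E(0)\|_{\op}\le1$. Put $u=\sigma^2g(0)/12$, so that
$\mathcal Q(u)=(\mathsf A+\mathsf F)/144$. Apply Lemma \ref{l:near}(a) to $-u$ under
$\varrho_\theta$, and to $u$ under $\varrho_\vartheta=e^{\ell(0)}\varrho_\theta$. This gives
\[
-\dv_\theta u-\mathcal Q(u)\le\Lambda,\qquad
\ell(0)+\dv_\vartheta u-\mathcal Q(u)\le\Lambda .
\]
We add the two inequalities. Since
$\dv_\vartheta u-\dv_\theta u=u\cdot g(0)=\mathsf A/12$, we get
\begin{align}\label{e:AF}
\ell(0)+\frac{\mathsf A}{12}-\frac{\mathsf A+\mathsf F}{72}\le2\Lambda .
\end{align}
Next write $x=x'+\sigma W$, with $W\sim\cN(0,I)$ independent of $x'$. Integration over
$W$ gives
\[
\bE e^{-\mathsf A/2}\le\det\bigl(I+\sigma^4E(0)^2\bigr)^{-1/2}\le e^{-\mathsf F/4}.
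\]
Hence $\mathsf F\le2\mathsf A+4\Lambda$. Inserting this in \eqref{e:AF} gives
$\ell(0)+\mathsf A/24\le3\Lambda$. Therefore
\begin{align}\label{e:G}
G\ge\Lambda,\qquad \mathsf A+\mathsf F\le CG .
\end{align}

\emph{Step 2: spatial derivatives at complex times.} The resolvent identity gives
\[
E(z)=e^{-2z}R_\theta E(0)R_\vartheta,\qquad
R_\vartheta-R_\theta=-\zeta R_\vartheta E(0)R_\theta .
\]
In particular $\sigma^4\|E(z)\|_F^2\le C\mathsf F$. Let
$U=(I+(I-\zeta P_\theta)^{1/2})^{-1}$, and abbreviate $s_\theta=s_\theta(0,x)$ and
$s_\vartheta=s_\vartheta(0,x)$. Then $\psi(z)=e^z(x+\zeta Us_\theta)$. Using
$\zeta P_\vartheta R_\vartheta=R_\vartheta-I$, we find
\[
s_\vartheta(z,\psi(z))=e^{-z}\bigl(R_\vartheta s_\vartheta-(R_\vartheta-I)Us_\theta\bigr).
\]
Subtracting the same formula for $\vartheta=\theta$ gives
\[
g(z)=e^{-z}R_\vartheta\,g(0)+\mathsf M_zs_\theta,\qquad
\mathsf M_z=e^{-z}(R_\vartheta-R_\theta)(I-U).
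\]
The matrix $\mathsf M_z$ is deterministic, with $\|\mathsf M_z\|_{\op}\le C$ and
$\|\mathsf M_z\|_F^2\le C\mathsf F$. The vector $\sigma s_\theta$ is a centered Gaussian
with covariance at most $I$. Hence
$\bE\exp(c\sigma^2\|\mathsf M_zs_\theta\|^2-C\mathsf F)\le1$ for each $z$.

Let $\langle\cdot\rangle_\circ$ denote the average over the circle $|z|=\sigma^2/8$. By
Jensen's inequality, the last bound remains true when its exponent is replaced by this
average. With \eqref{e:G}, we obtain
\begin{align}\label{e:gavg}
\sigma^2\bigl\langle\|g(z)\|^2\bigr\rangle_\circ\le CG .
\end{align}

\emph{Step 3: the time derivative.} Each component satisfies the continuity equation
\[
\partial_z\log\varrho_\vartheta+v_\vartheta\cdot s_\vartheta+\tr\nabla v_\vartheta=0,
\]
for real $z$ and hence for complex $z$. Differentiating along $\psi$ gives
\[
\ell'(z)=-\tr E(z)-s_\theta(z,\psi(z))\cdot g(z)-g(z)\cdot g(z).
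\]
Each of the first two terms can be of order $\sqrt d$, but their sum is a divergence.
Indeed, the affine field $b_z(x)=S^{-1}g(z)$ has Jacobian $S^{-1}E(z)S$. Since
$s_\theta(z,\psi(z))=S^{-1}s_\theta$, we have
\begin{align}\label{e:ellprime}
\ell'(z)=-\dv_\theta b_z-g(z)\cdot g(z).
\end{align}
Apply Lemma \ref{l:near}(a) to the four real fields $\pm c\sigma^2\operatorname{Re}b_z$
and $\pm c\sigma^2\operatorname{Im}b_z$. This yields
\[
\bE\exp\bigl(c\sigma^2|\dv_\theta b_z|-C\sigma^2\|g(z)\|^2-C\mathsf F\bigr)\le4 .
\]
We average the exponent over the circle as before. By \eqref{e:G}, \eqref{e:gavg} and
\eqref{e:ellprime}, we get $\sigma^2\langle|\ell'(z)|\rangle_\circ\le CG$.

Finally, Cauchy's formula bounds $g$ and $\ell'$ on the disc $|z|\le\sigma^2/16$ by twice
the averages of their norms over the circle. This proves \eqref{e:pair}.
\end{proof}

\subsection{The Typical Set}
Choose one representative in each of the $K$ cells. Draw $\theta\sim\nu$ and then
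$x\sim\varrho_\theta$. With probability at least $1-CKe^{-\Lambda}$, all of the following
hold.
\begin{enumerate}[label=(\arabic*)]
\item The conclusion of Lemma \ref{l:pair} holds for every representative.
\item The cell of $\theta$ has $\nu$-mass at least $e^{-\Lambda}$.
\item $\|x\|\le CD\sqrt{d+\Lambda}$ and $\sigma\|s_\theta(0,x)\|\le C\sqrt{d+\Lambda}$.
\end{enumerate}
By inner regularity, this set of pairs $(\theta,x)$ has a compact subset whose
probability is at least $1-2CKe^{-\Lambda}$. Let $\cG_t$ be the projection of that subset
to the variable $x$.

Fix $x\in\cG_t$ and a corresponding $\theta$. By (3),
$\|\psi(z)\|\le CD\sqrt{d+\Lambda}$. Let $\vartheta,\vartheta'$ lie in the same cell, so
that their distance is at most $\sigma^4/(D^2d)$. We differentiate along the segment
between them, on which the precision matrices have norm at most $2\sigma^{-2}$. At the
point $(z,\psi(z))$, this gives
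\begin{align}\label{e:cell}
|\log\varrho_\vartheta-\log\varrho_{\vartheta'}|+\|s_\vartheta-s_{\vartheta'}\|^2
+\|P_\vartheta(z)-P_{\vartheta'}(z)\|_F^2\le C\,\frac{d+\Lambda}{d}\le C\Lambda .
\end{align}
For $\vartheta\in\Theta$, let $G_\vartheta\ge\Lambda$ be the number $G$ of the
representative of its cell. By (1) and \eqref{e:cell}, the bound \eqref{e:pair} holds for
every $\vartheta$ with $G=G_\vartheta$. We also have
$\ell_\vartheta(0)+G_\vartheta\le C\Lambda$.

Let $\pi(\rd\vartheta)=Z^{-1}e^{\ell_\vartheta(0)}\nu(\rd\vartheta)$ be the posterior at
$x$. By (2) and \eqref{e:cell}, $Z\ge e^{-C\Lambda}$. Hence
$\int e^{G_\vartheta}\rd\pi\le e^{C\Lambda}$, and Jensen's inequality gives
\begin{align}\label{e:post}
\int e^{G_\vartheta/\Lambda}\,\pi(\rd\vartheta)\le C .
\end{align}

\subsection{The Holomorphic Extension}
Let $c_1$ be a small universal constant. Consider $y=\psi(z)+\xi$ in the complex tube
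\begin{align}\label{e:tube}
|z|\le c_1\sigma^2/\Lambda,\qquad \|\xi\|\le c_1\sigma/\sqrt\Lambda .
\end{align}
The log-likelihood ratios are quadratic in $y$. Therefore
\[
\frac{\varrho_{t+z}(y)}{\varrho_\theta(z,y)}=Z\int e^{\Delta_\vartheta}\,\rd\pi,\qquad
\Delta_\vartheta=\ell_\vartheta(z)-\ell_\vartheta(0)+g_\vartheta(z)\cdot\xi
+\tfrac12\,\xi\cdot E_\vartheta(z)\xi .
\]
By \eqref{e:pair} and the Schwarz lemma,
$|\ell_\vartheta(z)-\ell_\vartheta(0)|\le CG_\vartheta|z|/\sigma^2$. Using
$G_\vartheta\ge\Lambda$, we obtain in the tube
\[
|\Delta_\vartheta|\le Cc_1G_\vartheta/\Lambda,\qquad
\|\nabla_\xi\Delta_\vartheta\|^2+\|\nabla_\xi^2\Delta_\vartheta\|_F
\le CG_\vartheta/\sigma^2 .
\]
For small $c_1$, \eqref{e:post} gives $|\int e^{\Delta_\vartheta}\rd\pi-1|\le1/2$. So
$\varrho_{t+z}(y)$ does not vanish in the tube, and
\[
V_{t+z}(y)=v_\theta(z,y)+N(z,\xi),\qquad N=\nabla_\xi\log\int e^{\Delta_\vartheta}\,\rd\pi,
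\]
is holomorphic there. Differentiating under the integral and using \eqref{e:post} again,
we obtain
\begin{align}\label{e:N}
\|N\|\le C\sqrt\Lambda/\sigma,\qquad \|\nabla N\|_F\le C\Lambda/\sigma^2 .
\end{align}
The affine part has Jacobian $I-P_\theta(z)$, and by (3) it has norm at most
$CD\sqrt{d+\Lambda}/\sigma$. Thus, in the tube,
\begin{align}\label{e:V}
\|V\|\le\frac{CR}{\sigma\sqrt\Lambda},\qquad
\|\nabla V\|_{\op}\le\frac{C\Lambda}{\sigma^2},\qquad
\|\nabla V\|_F\le\frac{CR}{\sigma^2}.
\end{align}
Cauchy's estimate for $\nabla N$ gives, for $y,y'$ within distance
$c_1\sigma/(2\sqrt\Lambda)$ of $\psi(z)$,
\begin{align}\label{e:V2}
\|\nabla V_{t+z}(y)-\nabla V_{t+z}(y')\|_F\le C\Lambda^{3/2}\sigma^{-3}\|y-y'\| .
\end{align}

It remains to follow the true flow. Let $\|x'-x\|<c_0\sigma/\sqrt\Lambda$, where $c_0$ is
much smaller than $c_1$. The difference $\xi(z)=\phi_z(x')-\psi(z)$ solves
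\[
\xi'=(I-P_\theta(z))\xi+N(z,\xi),\qquad \xi(0)=x'-x .
\]
By \eqref{e:N}, the right-hand side is holomorphic and bounded by $C\sqrt\Lambda/\sigma$
on \eqref{e:tube}. Picard iteration gives a holomorphic solution on
$|z|\le c_0\sigma^2/\Lambda$, with $\|\xi(z)\|\le c_1\sigma/(4\sqrt\Lambda)$. By
\eqref{e:V} and the variational equation,
$\|\nabla\phi_z-I\|_{\op}\le e^{Cc_0}-1\le1/2$. This proves (i), and (ii) follows from
\eqref{e:V}. For (iii), we use \eqref{e:V}, \eqref{e:V2}, the bound
$\|\nabla X'\|_{\op}\le2$, and the identity
\[
\nabla(V\circ X-V\circ X')=\nabla V(X)\,(\nabla X-\nabla X')
+\bigl(\nabla V(X)-\nabla V(X')\bigr)\nabla X' .
\]
This completes the proof of Proposition \ref{p:tube}. \qed

\section{Proof of Proposition \ref{p:C2}}\label{app:C2}

Fix $t\in\bT$. Write $\varepsilon=\esc$, $\sigma=\sigma_{T-t}$ and
$f=s_t-\nabla\log\varrho_t$. Within this proof, the exponent $C$ in $\Pi$ may grow from
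line to line. For $R_0=CD\sqrt{d+\log(1/\varepsilon)}$ we have
$\varrho_t(\|x\|>R_0)\le\varepsilon$. The third derivatives of $\log\varrho_t$ are
polynomials of bounded degree in posterior moments, of order at most three, of the
component scores and precision matrices. Hence the second derivatives of $f$ are bounded
by $\Pi$ on the ball $\|x\|\le3R_0$.

Let $h=\sigma\sqrt\varepsilon$. Joint convexity of the chi-squared divergence gives
\[
\int\frac{\varrho_t(x-he_j)^2}{\varrho_t(x)}\,\rd x\le e^{h^2/\sigma^2}\le4 .
\]
By the Cauchy--Schwarz inequality, $\bE_{\varrho_t}\|f(x+he_j)\|\le2\varepsilon/\sigma$.
For $\|x\|\le R_0$, the derivative $\partial_jf(x)$ differs from
$(f(x+he_j)-f(x))/h$ by at most $\Pi h$. Therefore
\begin{align}\label{e:jac}
\bE_{\varrho_t}\bigl[\|\nabla f\|_F\,\mathbf 1_{\|x\|\le R_0}\bigr]\le\Pi\sqrt\varepsilon .
\end{align}

Fix a smooth $\chi:\bR\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes on $[4,\infty)$.
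Define
\[
\epsilon_t=f\cdot\chi\bigl(\|x\|^2/R_0^2\bigr)\,\chi\bigl(\|f\|^2/\varepsilon\bigr)\,
\chi\bigl(\|\nabla f\|_F^2/\sqrt\varepsilon\bigr).
\]
This field is $C^1$. On its support, $\|x\|\le2R_0$, $\|f\|\le2\varepsilon^{1/2}$ and
$\|\nabla f\|_F\le2\varepsilon^{1/4}$. The product rule then gives
$\sup\omega_t\le\Pi\varepsilon^{1/4}$. Finally, $\epsilon_t=f$ outside the set
\[
\cB_t=\{\|x\|>R_0\}\cup\{\|f\|>\varepsilon^{1/2}\}\cup\{\|\nabla f\|_F>\varepsilon^{1/4}\}.
\]
Markov's inequality and \eqref{e:jac} give $\varrho_t(\cB_t)\le\Pi\varepsilon^{1/4}$. \qed

\end{document}
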